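# Sharp Winner-Take-All Thresholds for Context-Gated Retrieval under Uniform Input

Claude

*Autonomous unpublished manuscript*

## Abstract

In the context-gated associative memory of Choraria et al., retrieval feedback lowers the inhibition needed for winner-take-all selection. For $N$ memories whose Gram matrix has constant row sums, they derive a reduction of $\beta\lambda^2/N$, and they report that this value disagrees with their simulations. We remove the row-sum assumption and keep their setting of fast gates, an uninformative query, and a uniform context input, taken to be $\nu\lambda/N$ per gate. For fixed $\beta,\lambda,\nu$ and dimension $d<N-1$, we show that the largest possible reduction is
$$(1+o(1))\,\frac{(1+\nu)\beta\lambda^2}{\sqrt N\log N}.$$
An explicit configuration in $\mathbb R^3$ attains it. We then determine the threshold asymptotically for isotropic random memories with $d/N$ bounded away from one, and for suitably scaled Gaussian clusters in fixed dimension. In both ensembles it solves a scalar equation governed by the most atypical memory. For these isotropic memories, the original formula is asymptotically correct if and only if $d=o(N/\log N)$.

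## 1 Introduction

Modern Hopfield networks retrieve memories through a softmax, which links them to attention [2]. Choraria et al. [1] couple this softmax to a layer of mutually inhibiting gates. The circuit becomes sparse through a phase transition: once the inhibition $\alpha$ is large enough, it concentrates on one memory even when the input favors none.

The location of this transition has remained unclear. When there are more memories than dimensions, the isolated gates become unstable at $\alpha=1$. With coupling $\lambda$ and inverse temperature $\beta$, linearizing at the uniform retrieval state gives $\alpha=1-\beta\lambda^2/N$ [1, App. C.3]. That calculation assumes that the Gram matrix has constant row sums, and its prediction does not agree with the measured transition [1, §3.3].

We ask how far feedback can move the transition when the memories are unrestricted, and where it lies when they are random. Without constant row sums, some memory receives less inhibition than the rest, and the softmax amplifies this advantage exponentially. Our contributions, all for the uniform-input setting of Section 3.1, are the following.

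1. **A Universal Lower Bound.** Every memory set keeps a diffuse stable state until the loop gain $\beta\lambda^2/(1-\alpha)$ reaches $(1-o(1))\sqrt N\log N/(1+\nu)$.
2. **A Matching Construction.** A pole together with a slightly displaced ring attains the precise form of this bound, up to an additive $o(\sqrt N)$. Linearization at the uniform state would predict a gain of $N$.
3. **An Outlier Law.** For isotropic and clustered random memories we find the threshold with its leading constant. When $d/N$ tends to a constant in $(0,1)$, the original formula underestimates the effect of feedback on isotropic memories by a factor of order $\sqrt{\log N}/\log\log N$.

## 2 Related Work

**Softmax Fixed Points.** The closest result is the linearized threshold of [1]. The same paper proves uniqueness of the fixed point for loop gain below $2$. Wang [3] shows that $2$ is the sharp dimension-free constant for general softmax feedback systems. We study much larger gains, and ask when the diffuse stable states disappear.

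**Bifurcations in Hopfield and Potts Models.** Schimmenti and Ciarchi [4] give general stability criteria for modern Hopfield networks and note that generic branches end in folds. In their examples, the instability of the uniform state is a good estimate of the transition even when that state is not a fixed point. For the gated circuit, we show that this estimate can be wrong by an unbounded factor. Our free energy is a variant of the mean-field Potts free energy, whose local minima in external fields are analyzed in [5, 6]. Here the number of states diverges, and the memories determine both the field and the interaction.

**Techniques.** We use the concave–convex descent argument of Yuille and Rangarajan [7], and the leave-one-out method developed for high-dimensional regression by El Karoui et al. [8]. Our problem is not convex. We handle this by showing that each diffuse stable state solves a sparse perturbation of a convex problem, and by making the leave-one-out estimate uniform over such perturbations.

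## 3 Theory

### 3.1 Construction

Let $Z=[\zeta^1,\dots,\zeta^N]$ hold unit-norm memories in $\mathbb R^d$, with $N>d+1$. Put $G=Z^\top Z$ and $A(\alpha)=(1-\alpha)I+\alpha G$. The subcritical range is $0\le\alpha<1$. With an uninformative query, the gate–retrieval subsystem of [1] is
$$\tau_s\dot s=u-A(\alpha)s+\lambda p,\qquad \tau_r\dot r=\lambda s-r,\qquad p=\operatorname{softmax}(\beta r).$$
As in [1, App. C.3], the gates equilibrate first and the input is uniform. We write $u=(\nu\lambda/N)\mathbf 1$ and fix $\beta,\lambda>0$ and $\nu\ge0$. The input used in the simulations of [1] corresponds to $\nu=1/\lambda$. Define
$$M=(1-\alpha)A(\alpha)^{-1},\qquad \kappa=\frac{\beta\lambda^2}{N(1-\alpha)}.$$
Then $0\preceq M\preceq I$, and $\kappa$ increases with $\alpha$. **The threshold of [1] is $\kappa=1$.**

Retrieval states are the fixed points of $\Phi(p)=\operatorname{softmax}(\kappa M(Np+\nu\mathbf 1))$. In the variable $y=\kappa Np$, they are the solutions of
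$$\log y-M(y+\kappa\nu\mathbf 1)\in\mathbb R\mathbf 1,\qquad \bar y=\kappa, \tag{1}$$
where a bar denotes the average of the coordinates. Equivalently, they are the critical points on $\{\bar y=\kappa\}$ of
$$F(y)=\sum_i y_i\log y_i-\tfrac12(y+\kappa\nu\mathbf 1)^\top M(y+\kappa\nu\mathbf 1).$$

The Jacobian of the retrieval dynamics is proportional to $\kappa NM(\operatorname{diag}p-pp^\top)-I$. We call a fixed point *stable* if this matrix has no positive eigenvalue, that is, if
$$\sum_i v_i^2/y_i\ \ge\ v^\top Mv\qquad\text{for all }v\perp\mathbf 1. \tag{2}$$
The stable states that we construct are also local minima of $F$.

**Definition.** The *selection threshold* $\kappa_{\rm sel}$ is the infimum of those $\kappa$ at which every stable fixed point has $\max_ip_i\ge\frac12$.

Thus feedback reduces the critical inhibition by $\beta\lambda^2/(N\kappa_{\rm sel})$. Any constant in $(0,1)$ could replace $\frac12$ in our results.

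### 3.2 Analysis

We first bound how early selection can occur. Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $K=(1+\nu)\sqrt N$. Define $w$ by $we^{w+1}=K$, so that
$$w=\tfrac12\log N-\log\log N+O(1).$$

**Theorem 3.1 (Universal Lower Bound).** *Let $N\ge N_0(\nu)$ and $\kappa\le(2w-1/w)/K$. For every memory set, the region $\{p:\|\Pi\log p\|\le w+1\}$ is forward invariant under $\Phi$ and under the retrieval dynamics, and it contains a stable fixed point. Every point of the region has $\max_ip_i\le(1+\nu)/(w\sqrt N)$. Hence*
$$\kappa_{\rm sel}\ge\frac{2w-1/w}{K}.$$

The proof is in Appendix B.1. The region contains the uniform state, so trajectories started there remain diffuse.

To attain the bound, let $n=N-1$. Place one memory at the north pole and the others on a ring just south of the equator:
$$\zeta^N=(0,0,1),\qquad \zeta^j=\Big(\sqrt{1-\tfrac1n}\cos\tfrac{2\pi j}n,\ \sqrt{1-\tfrac1n}\sin\tfrac{2\pi j}n,\ -\tfrac1{\sqrt n}\Big),\quad j\le n. \tag{3}$$

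**Theorem 3.2 (Matching Construction).** *The memories (3) have $\kappa_{\rm sel}=(2w+o(1))/K$. Consequently,*
$$\inf_{d,\,Z}\ \kappa_{\rm sel}=\frac{2w+o(1)}{K}=\frac{\log N-2\log\log N+O(1)}{(1+\nu)\sqrt N}.$$

The proof is in Appendix B.3. The example also shows that the threshold is very sensitive to the memories. If the ring is placed at height $-1/n$, then $G\mathbf 1=0$ and the uniform state is stable for all $\kappa\le1$. Moving each memory by $O(N^{-1/2})$ therefore changes the threshold by a factor of order at least $\sqrt N/\log N$.

We turn to random memories. Let $Q$ be the orthogonal projector onto $V=\operatorname{range}G$, let $P=I-Q$, and define
$$\rho=\|Q\mathbf 1\|^2/N,\qquad g=\Pi P\mathbf 1=\rho\mathbf 1-Q\mathbf 1,\qquad \omega=\max_ig_i .$$
Since $M\to P$ as $\alpha\to1$, the number $\omega$ is the advantage of the least inhibited memory. Put $D(\kappa)=\kappa-1-\log\kappa$, and let $\kappa_*\in(0,1]$ solve
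$$\Theta_\rho(\kappa_*)=(1+\nu)\,\omega,\qquad\text{where }\ \Theta_\rho(\kappa)=\frac{(1-\rho\kappa)D(\kappa)}{\kappa(1-\kappa)}. \tag{4}$$
By concavity of the logarithm, $\kappa\Theta_\rho(\kappa)$ decreases from $\infty$ to $0$ on $(0,1]$, so the root is unique. Constant row sums give $\omega=0$ and $\kappa_*=1$.

**Theorem 3.3 (Outlier Law).** *In each of the following ensembles, $\kappa_{\rm sel}/\kappa_*\to1$ in probability as $N\to\infty$.*

**(i) Isotropic.** *The memories are independent and uniform on the sphere, with $d\ge2$ and $\gamma=d/N$ bounded away from $1$. Here, with probability tending to one,*
$$\rho=\gamma+o(1),\qquad \omega=(1+o(1))\sqrt{2\gamma(1-\gamma)\log N}+o(1).$$

**(ii) Clustered.** *The dimension $d\ge2$ is fixed. The memory $\zeta^j$ is the normalization of $2\zeta^0+\sigma\xi^j$, where $\zeta^0$ is a unit vector, the $\xi^j$ are independent standard Gaussian vectors, and $\sigma^2\log N\to2\tau^2$ with $0<\tau<1$. Here $\rho\to1$ and $\omega\to1-\sqrt{1-\tau^2}$ in probability.*

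The proof occupies Appendices B.4–B.6. Its idea is that the quantity $\log y_i-y_i$ can never exceed $-1$. A typical memory lies $D(\kappa)$ below this ceiling, and memory $i$ is raised by approximately $cg_i$, where
$$c=\frac{(1+\nu)\kappa(1-\kappa)}{1-\rho\kappa}. \tag{5}$$
Equation (4) says that the least inhibited memory has reached the ceiling. Solving (4) in case (i) gives the following.

**Corollary 3.4.** *For the isotropic ensemble, $\kappa_{\rm sel}\to1$ in probability if and only if $d\log N/N\to0$. If $d/N\to\gamma_0\in(0,1)$, then with probability tending to one,*
$$\kappa_{\rm sel}=(1+o(1))\,\frac{\log\log N}{2(1+\nu)\sqrt{2\gamma_0(1-\gamma_0)\log N}}.$$

## 4 Connection to Simulations and Transformers

The following numbers come from inserting finite sizes into the limiting formulas. They are illustrations and carry no error bounds.

The simulations of [1] use the clustered model with $N=50$, $\sigma=0.3$ and $\beta=5$. This corresponds to $\tau^2\approx0.18$ and $\omega\approx0.09$. For $\lambda=1$, equation (4) gives $\kappa_*\approx0.60$, or $\alpha\approx0.83$. The linearized threshold is $\alpha=0.90$.

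The memory bank in their transformer experiments has $N=128256$ and $d=4096$, so $d\log N/N\approx0.38$. Isotropic memories of this shape give $\kappa_*\approx0.48$ at $\nu=0$. Real unembedding matrices are not isotropic, but their dimensions fall in the crossover range of Corollary 3.4.

## 5 Discussion

Under uniform input, the reduction $\beta\lambda^2/N$ can be improved by a factor of $(1+o(1))(1+\nu)\sqrt N/\log N$, and by no more. In both random ensembles the threshold depends on an extreme value of the memory geometry, which vanishes under the row-sum assumption. This gives a mechanism for the discrepancy reported in [1].

**Limitations and Future Work.** We locate the first gain at which all diffuse stable states are gone, and do not exclude their reappearance at larger gains. Apart from Theorem 3.1, our statements concern stable states and not individual trajectories. Informative queries, nonuniform contexts and finite-size corrections remain open.

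## A Primer: Probabilistic Tools

Unmarked norms are Euclidean, and scalar functions act coordinatewise. The letter $C$ denotes constants independent of $N$, and "w.h.p." means with probability tending to one. We use four standard facts.

- **(F1)** If $\zeta$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(|\langle\zeta,x\rangle|>t\|x\|/\sqrt d)\le2e^{-t^2/2}$.
- **(F2)** An $n\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [9].
- **(F3)** A weighted sum $X$ of independent random signs with variance $v$ satisfies $\mathbb P(|X|>t\sqrt v)\le2e^{-t^2/2}$ and $\mathbb EX^4\le3v^2$.
- **(F4)** In fixed dimension, a set of $N$ independent standard Gaussian vectors divided by $\sqrt{2\log N}$ converges in probability to the unit ball, in Hausdorff distance.

## B Theoretical Proofs

### B.1 Proof of Theorem 3.1

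Let $H=w+1$, so that $e^H=K/w$. For $v\perp\mathbf 1$ with $\|v\|\le H$, put $x(v)=N\operatorname{softmax}(v)$. Jensen's inequality gives $x_i(tv)\le e^{tH}$ for $t\in[0,1]$. At $t=1$ this is the claimed bound on $p$.

The Jacobian of $x$ lies between $0$ and $\operatorname{diag}x$. Therefore
$$\|x(v)-\mathbf 1\|\le\int_0^1He^{tH}\,dt<K/w.$$
On centered logits, $\Phi$ acts as $T(v)=\kappa\Pi M(x(v)+\nu\mathbf 1)$. We have $\|M-\frac12I\|\le\frac12$ and $\|x+\nu\mathbf 1\|^2=\|x-\mathbf 1\|^2+K^2$. Hence
$$\|T(v)\|\le\frac\kappa2\big(\|x-\mathbf 1\|+\|x+\nu\mathbf 1\|\big)\le\frac{\kappa K}{2w}\big(1+\sqrt{1+w^2}\big)\le\Big(1-\frac1{2w^2}\Big)\Big(w+1+\frac1{2w}\Big)<H.$$
So $T$ maps the ball $\|v\|\le H$ into its interior. The flow $\tau_r\dot v=T(v)-v$ also preserves the ball.

Replacing the concave quadratic part of $F$ by its tangent at $y=\kappa Np$ gives a strictly convex majorant, whose minimizer is $\kappa N\Phi(p)$. Thus $\Phi$ strictly decreases $F$ away from fixed points. A minimizer of $F$ on the compact invariant region is therefore a fixed point. It lies in the interior of the region, so it is a local minimum of $F$. ∎

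### B.2 Two Deterministic Lemmas

Consider a sequence of memory sets with two properties:

- the positive eigenvalues of $G$ are at least $1/C$;
- $v^\top Pv\ge m\|v\|^2$ whenever $v$ has at most two nonzero entries, where $1/C\le m=m_N<1$.

Assume $\kappa\ge N^{-1/2}$. All estimates below are uniform in $\kappa$ over the stated ranges. Note that $M\succeq P$.

**Lemma B.1 (Dichotomy).** *There is $Y=(1+o(1))/m\ge1$ such that every stable fixed point satisfies either $\max_ip_i\ge1-N^{-1/2}\log N$ or $\max_iy_i\le Y$.*

*Proof.* Order the coordinates so that $y_1\ge y_2\ge\cdots$. Testing (2) on $e_1-e_2$ gives $y_2\le1/m$. Let $T=\sum_{j>1}y_j$. If $T\le\log N$, the first alternative holds, because $\kappa N\ge\sqrt N$.

Otherwise put $\tilde p=(0,y_2,\dots,y_N)/T$, so that $\|\tilde p\|^2\le1/(mT)$. Testing (2) on $e_1-\tilde p$ gives
$$\frac1{y_1}+\frac1T\ge\big(\sqrt m-(mT)^{-1/2}\big)^2=m-o(1).\qquad∎$$

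From now on, assume one of two regimes:

- **(A)** $m\to1$, $\rho(1-\rho)\to0$, and $\kappa\le1-\varepsilon$ for a fixed $\varepsilon>0$.
- **(B)** $\kappa\le(\log N)^{-1/3}$.

Write $D=D(\kappa)$ and $\phi_\kappa=\log\kappa-\kappa=-1-D$. In (A), $D$ is bounded away from zero. In (B), $D\to\infty$.

A *candidate* is a pair $(y,\phi)$ of either of the following kinds.

1. The vector $y$ is a stable fixed point with $\max_iy_i\le Y$, and $\phi=\log y-y$.
2. The vector $y$ minimizes $F$ on $\{y\in[0,1]^N:\bar y=\kappa\}$, and $\phi=\log y-y+\mu$. Here $\mu_i\ge0$ is the Lagrange multiplier of the constraint $y_i\le1$.

In the second kind, $y>0$ because $y\log y$ has slope $-\infty$ at zero, and $\mu_i=0$ unless $y_i=1$. For both kinds there is a scalar $a$ such that
$$\phi=a\mathbf 1-(I-M)(y+\kappa\nu\mathbf 1)=a\mathbf 1-Q(y+\kappa\nu\mathbf 1+q), \tag{6}$$
where $q=-(M-P)(y+\kappa\nu\mathbf 1)\in V$. Since $\|M-P\|\le C(1-\alpha)\le C/(\kappa N)$ and $\|y\|^2\le Y\kappa N$, we have $\|q\|=o(1)$.

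We next split $y$ into a monotone function of $\phi$ and an excess. Set $L=1+\sqrt{1-m}$ in (A), and $L=\sqrt{\log\log N}$ in (B). Let $f(t)\in(0,1)$ solve
$$\log f-f=\min(t,-L).$$
Then $f$ is nondecreasing, and $f'=f/(1-f)$ below $-L$. Its Lipschitz constant $\ell$ is $O((1-m)^{-1/4})$ in (A) and $o(1)$ in (B). As $Q_{ii}\le1-m$, in both regimes
$$\ell\max_iQ_{ii}=o(1). \tag{7}$$

Put $h=y-f(\phi)$ and $U=\{i:y_i>f(-L)\}$. The vector $h$ vanishes outside $U$, and $|h_i|\le Y$. On $U$ we have $\phi_i\ge\min(-L,\log Y-Y)$. In (A), both $L$ and $Y$ tend to $1$. In (B), both are $o(D)$. Either way,
$$\|h\|_\infty=o(D),\qquad \phi_i\ge\phi_\kappa+D-o(D)\quad(i\in U). \tag{8}$$

**Lemma B.2 (Linear Response).** *Every candidate satisfies the following.*

*(a) $\|\Pi\phi\|\le C(1+\kappa\|g\|)$ and $\bar\phi=\phi_\kappa+o(1)$.*

*(b) If $S:=1+\kappa N^{1/4}\|g\|_4$ is $o(\sqrt N)$, then $\|h\|=o(S)$ and $\|\Pi\phi-cg\|=o(S)$, with $c$ as in (5).*

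*Proof.* (a) Let $\delta=y-\kappa\mathbf 1$. Centering (6) gives
$$\Pi\phi=(1+\nu)\kappa g-\Pi Q(\delta+q). \tag{9}$$
Concavity of the logarithm gives $\delta_i(\phi_i-\phi_\kappa)\ge\chi\delta_i^2$, where $\chi=\frac{\log(Y/\kappa)}{Y-\kappa}-1$. A multiplier only increases the left side. In both regimes $\chi\ge1/C$. Pairing (9) with $\delta$ yields
$$\chi\|\delta\|^2\le\big((1+\nu)\kappa\|g\|+\|q\|\big)\|\delta\|.$$
Thus $\|\delta\|$, and then $\|\Pi\phi\|$, is at most $C(1+\kappa\|g\|)$.

Since $\|g\|^2=N\rho(1-\rho)$, the square of this bound is $o(\kappa N)$. Fix $\eta>0$. All but $o(\kappa N)$ indices have both $y_i<1$ and $|\phi_i-\bar\phi|\le\eta$. As $y\le Y$, the average of $y$ over these good indices is $(1+o(1))\kappa$. On them, $\phi_i=\log y_i-y_i$ is increasing in $y_i$. Taking a good index on each side of the average shows that $|\bar\phi-\phi_\kappa|\le\eta+o(1)$.

(b) Hölder's inequality gives $\kappa\|g\|\le S$. By (a) and (8), $|U|\le CS^2/D^2$. Hence $\|h\|=o(S)$.

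Let $\tilde\phi=\bar\phi\mathbf 1+cg$. The function $f$ is bounded, and $f''$ is bounded within a fixed distance of $\bar\phi$. Also $f'(\bar\phi)=\kappa/(1-\kappa)+o(1)$ and $c\le(1+\nu)\kappa$. Therefore
$$f(\tilde\phi)=f(\bar\phi)\mathbf 1+\frac{c\kappa}{1-\kappa}g+h',\qquad \|h'\|\le o(c\|g\|)+Cc^2\|g\|_4^2=o(S).$$
Put $v=f(\phi)-f(\tilde\phi)+h+h'$, so that $\delta=\Pi v+\frac{c\kappa}{1-\kappa}g$. Insert this into (9) and use $\Pi Qg=(1-\rho)g$. By the choice of $c$, the multiples of $g$ cancel, leaving
$$\phi-\tilde\phi=-\Pi\xi,\qquad \xi:=Q\Pi v+q\in V.$$
Since $f$ is nondecreasing,
$$\|\xi\|^2=-\langle\phi-\tilde\phi,v\rangle+\langle\xi,q\rangle\le\|\xi\|\big(\|h+h'\|+\|q\|\big).$$
Hence $\|\Pi\phi-cg\|\le\|\xi\|=o(S)$. ∎

### B.3 Proof of Theorem 3.2

The three rows of $Z$ are orthogonal, with squared norms $(n-1)/2$, $(n-1)/2$ and $2$. These are the positive eigenvalues of $G$. We have $Q_{NN}=\frac12$ and $Q_{jj}=O(1/n)$ for $j\le n$, so we may take $m=\frac12-o(1)$.

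Fix $\eta>0$, and let $\kappa=2R/K$ with $R=w+\eta$. This lies in regime (B). Suppose that some stable fixed point has $\max_iy_i\le Y$.

Apply the functional $v\mapsto v_N-\frac1n\sum_{j\le n}v_j$ to (6). It annihilates $\mathbf 1$ and the first two rows of $Z$. The third row is an eigenvector of $I-M$ with eigenvalue $2\alpha/(1+\alpha)=1-O(N^{-1/2})$. We obtain
$$\phi_N-\frac1n\sum_{j\le n}\phi_j=\frac{1+O(N^{-1/2})}2\Big(\frac{\kappa N-y_N+\kappa\nu n}{\sqrt n}-y_N-\kappa\nu\Big)=R-\frac{y_N}2+o(1).$$
By Lemma B.2(a), the average on the left is $\bar\phi+O(\|\Pi\phi\|/n)=\log\kappa+o(1)$. Hence
$$R+\log\kappa=\log y_N-\frac{y_N}2+o(1)\le\log2-1+o(1).$$
This says that $R+\log R\le\log K-1+o(1)=w+\log w+o(1)$, which contradicts $R=w+\eta$.

By Lemma B.1, every stable fixed point therefore has $\max_ip_i=1-o(1)$. So $\kappa_{\rm sel}\le2(w+\eta)/K$ for large $N$. Theorem 3.1 gives the matching lower bound. ∎

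### B.4 Proof of Theorem 3.3: Reduction

Sections B.5 and B.6 verify the hypotheses of B.2 and the asymptotics of $\rho$ and $\omega$. These imply $\kappa_*\ge1/(C\sqrt{\log N})$ w.h.p.

It suffices to argue along subsequences. In case (i), we assume that $\gamma$ converges and that $\gamma\log N$ converges in $[0,\infty]$. In both cases, $\kappa_*$ then converges in probability to a constant $\kappa_\infty$. Bounds that hold in probability are used with deterministic constants, on events of probability arbitrarily close to one.

Fix a small $\varepsilon>0$, and let
$$\mathcal I=\big[N^{-1/2},\ \min\{(1+\varepsilon)\kappa_*,\,1-\varepsilon\}\big].$$
If $\lim\gamma>0$, then $\kappa_*=(\log N)^{-1/2+o(1)}$ and we use regime (B). In all other cases we use (A). By (4) and (5),
$$c\omega/D=\Theta_\rho(\kappa_*)/\Theta_\rho(\kappa).$$
Since $\kappa\Theta_\rho(\kappa)$ decreases, this ratio is at most $1-\varepsilon$ for $\kappa\le(1-\varepsilon)\kappa_*$. It is at least $1+\varepsilon$ at $\kappa=(1+\varepsilon)\kappa_*$, when that point is below $1$.

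For small enough $\varepsilon$, we also have
$$c\omega\le1.1\,D\quad\text{on }\mathcal I. \tag{10}$$
If $\kappa_\infty=1$, this holds because $\mathcal I\subset(0,\kappa_*]$. If $0<\kappa_\infty<1$, it holds by continuity. If $\kappa_\infty=0$, it follows from $\Theta_\rho(\kappa)\sim\kappa^{-1}\log(1/\kappa)$.

We will prove that all candidates with $\kappa\in\mathcal I$ satisfy
$$\|\phi-\phi_\kappa\mathbf 1-cg\|_\infty=o(D). \tag{11}$$
Given (11), we have $\max_i\phi_i=-1-D+c\omega+o(D)$, and the theorem follows in two steps.

**Below the threshold.** For $N^{-1/2}\le\kappa\le(1-\varepsilon)\kappa_*$, a candidate of the second kind has $\max_i\phi_i<-1$. So none of the constraints $y_i\le1$ is active. This candidate is a local minimum of $F$, and hence a stable fixed point with $\max_ip_i\le N^{-1/2}$. Theorem 3.1 covers smaller $\kappa$.

**Above the threshold.** Let $\kappa=(1+\varepsilon)\kappa_*$. If $\kappa_\infty<1$, then $\kappa\in\mathcal I$ for small $\varepsilon$. A stable fixed point with $\max_iy_i\le Y$ would have $\max_i(\log y_i-y_i)>-1$, which is impossible. If $\kappa_\infty=1$, then $m\to1$, and such a point is impossible because $\bar y=\kappa>Y$. In both cases, Lemma B.1 gives $\kappa_{\rm sel}\le(1+\varepsilon)\kappa_*$.

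### B.5 Clustered Memories

Write $\zeta^j=(1-t_j,\zeta^j_\perp)$, with the first coordinate along $\zeta^0$. We have $\|\zeta^j-\zeta^0\|\le\sigma\|\xi^j\|$, and hence $t_j\le\sigma^2\|\xi^j\|^2/2$.

The space $W=V+\mathbb R\mathbf 1$ consists of the linear functions of the features $(1,t_j/\sigma^2,\zeta^j_\perp/\sigma)$. Their norms are at most $C\min\{\sigma^{-2},1+\|\xi^j\|^2\}$. As $\sigma\to0$, they converge to $(1,\|\xi^j_\perp\|^2/8,\xi^j_\perp/2)$, whose second-moment matrix is positive definite.

By dominated convergence and Chebyshev's inequality, w.h.p. their empirical second-moment matrix is bounded below and their empirical fourth moment is bounded above. The same reasoning applies to the features $(1-t_j,\zeta^j_\perp/\sigma)$ of $V$. Thus
$$\|v\|_\infty\le\frac{C\|v\|}{\sigma^2\sqrt N},\quad N^{1/4}\|v\|_4\le C\|v\|\quad(v\in W);\qquad\quad \|v\|_\infty\le\frac{C\|v\|}{\sigma\sqrt N}\quad(v\in V).$$
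We also obtain $ZZ^\top\succeq(\sigma^2N/C)I$ and $Q_{jj}\le C/(\sigma^2N)$. So the hypotheses of B.2 hold, with $m\to1$.

Since $\mathbf 1-t\in V$, we have $P\mathbf 1=t-Qt$. Moreover $\|t\|\le C\sigma^2\sqrt N$ w.h.p. It follows that
$$1-\rho=O(\sigma^4),\qquad \|g-t\|_\infty=O(\sigma),\qquad S\le1+C\sigma^2\sqrt N.$$
By (F4), the set $\{\sigma\xi^j\}$ converges to the ball of radius $2\tau$. The largest angle between a memory and $\zeta^0$ therefore tends to $\arcsin\tau$. Hence $\omega\to1-\sqrt{1-\tau^2}$.

Finally, $\Pi\phi-cg\in W$ by (6). Lemma B.2 bounds its sup norm by $o(S)/(\sigma^2\sqrt N)=o(1)$. This proves (11). ∎

### B.6 Isotropic Memories

**Geometry.** Let $R=\operatorname{diag}(R_j)$, where the variables $dR_j^2$ are independent $\chi_d^2$ variables, independent of $Z$. Then $\sqrt d\,RZ^\top$ is a standard Gaussian matrix. W.h.p., for all pairs $i,i'$,
$$\sum_{j\ne i,i'}\zeta^j\zeta^{j\top}\succeq\Lambda I,\qquad \Lambda=\frac1{C\gamma}. \tag{12}$$
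For $d\ge N^{1/3}$, this follows from (F2), a union bound, and $\max_j|R_j-1|\to0$. For smaller $d$, it follows from $\mathbb E\|\gamma ZZ^\top-I\|_F^2=d(d-1)/N\to0$.

By (12), any two coordinates carry at most a fraction $2/(2+\Lambda)$ of the squared norm of a vector in $V$. So B.2 applies with $m=\Lambda/(2+\Lambda)$, and $Q_{ii}\le C\gamma$.

Flipping the signs of the memories preserves their law and the event (12). Conditionally on the lines that they span, $|(Q\mathbf 1)_i|$ is the absolute value of a sum of random signs with variance $\sum_jQ_{ij}^2=Q_{ii}$. Hence $\mathbb E\rho=\gamma$, and (F3) gives, in probability,
$$\|Q\mathbf 1\|_\infty=O(\sqrt{\gamma\log N}),\qquad S=O(1+\kappa\sqrt{\gamma N}). \tag{13}$$
In particular, $S=o(\sqrt N)$ in both regimes. This also proves the claims about $\rho$ and $\omega$ when $d<\sqrt N$.

Suppose $d\ge\sqrt N$. The subspace $RV$ is uniformly distributed. The projection of $\mathbf 1$ onto it is therefore $\rho'\mathbf 1-g'$, where $\rho'\sim\mathrm{Beta}(\frac d2,\frac{N-d}2)$. Given $\rho'$, the vector $g'$ is uniform on the sphere of radius $\sqrt{N\rho'(1-\rho')}$ in $\mathbf 1^\perp$. So $g'=(1+o(1))\sqrt{\gamma(1-\gamma)}\,\Pi\xi$ w.h.p., for a standard Gaussian vector $\xi$.

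Put $z=Q\mathbf 1$ and $z'=R^{-1}(\rho'\mathbf 1-g')\in V$. The normal equations $QR(Rz'-\mathbf 1)=0$ give
$$QR^2(z'-z)=Q\big((R-I)\mathbf 1-(R^2-I)z\big).$$
Given $Z$, the entries inside the large parentheses are independent, with means $O(1/d)$ and variances $O((1+z_j^2)/d)$. The right side therefore has expected squared norm
$$O\big(1+\mathbb E\|z\|^2/d+N/d^2\big)=O(1).$$
Pairing with $z'-z$ shows that $\|z'-z\|=O(1)$ in probability. Since $Q_{ii}\le C\gamma$, we get $\|z'-z\|_\infty=O(\sqrt\gamma)$.

Consequently $\rho=(1+o(1))\gamma$ and $\|g-g'\|_\infty=o(\sqrt{\gamma\log N})$ w.h.p. Fact (F4) now gives the formula for $\omega$. The Gaussian tail bound and Markov's inequality give, w.h.p.,
$$\#\{i:g_i\ge0.9\,\omega\}\le N^{1/5}, \tag{14}$$
because $1-0.9^2<1/5$.

**Leave-one-out estimate.** For $\pi=(a,b,h)\in\mathbb R\times\mathbb R\times\mathbb R^N$, let $z_\pi\in V$ solve
$$z=Q\big(f(a\mathbf 1-z)+b\mathbf 1+h\big). \tag{15}$$
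This is the stationarity condition of a strongly convex function on $V$, so there is exactly one solution. Monotonicity of $f$ gives
$$\|z_{(a,b,h)}-z_{(a,b,h')}\|\le\|Q(h-h')\|. \tag{16}$$

**Lemma B.3.** *W.h.p. the following holds simultaneously for all $|a|\le\log N$, all $b,c\in[0,1+\nu]$, and all $h\in[-Y,Y]^N$ with at most $k=N^{1/4}$ nonzero entries. With $\pi=(a,b,h)$ and $\pi_0=(a,b,0)$,*
$$\|z_\pi-cQ\mathbf 1\|_\infty\le C\sqrt{\tfrac{\log N}N}\,\|z_{\pi_0}-cQ\mathbf 1\|+C\gamma+o\big(1+c\sqrt{\gamma\log N}\big).$$

*Proof.* Fix $i$. Let $x_\pi\in\mathbb R^d$ solve (15) with memory $i$ omitted:
$$\sum_{j\ne i}\zeta^j\Big(\langle\zeta^j,x\rangle-f\big(a-\langle\zeta^j,x\rangle\big)-b-h_j\Big)=0.$$
Put $t_\pi=\langle\zeta^i,x_\pi\rangle$. The vector $Z^\top x_\pi$ solves (15) with $h$ replaced by $h+(t_\pi-f(a-t_\pi)-b-h_i)e_i$. By (16),
$$\|Z^\top x_\pi-z_\pi\|\le\sqrt{Q_{ii}}\,(|t_\pi|+C). \tag{17}$$
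Subtract the $i$-th coordinates of these two instances of (15). The terms containing $f(a\mathbf 1-z)$ differ by at most $\ell Q_{ii}(|t_\pi|+C)$. By (7),
$$(z_\pi)_i=(1-Q_{ii})t_\pi+O(\gamma)+o(1+|t_\pi|). \tag{18}$$

Let $x^\circ$ and $t^\circ$ be the corresponding objects for $f=0$, $b=1$, $h=0$. The same calculation gives
$$(Q\mathbf 1)_i=(1-Q_{ii})t^\circ+Q_{ii},\qquad \|Z^\top x^\circ-Q\mathbf 1\|\le|t^\circ|+1. \tag{19}$$
In particular, $t^\circ=O(\sqrt{\gamma\log N})$ by (13).

Now condition on the memories other than $\zeta^i$, on the event $\sum_{j\ne i}\zeta^j\zeta^{j\top}\succeq\Lambda I$. The vectors $x_\pi$ and $x^\circ$ are then fixed. Estimate (16) for the reduced system gives $\|x_\pi-x_{\pi_0}\|\le Y\sqrt{k/\Lambda}$. Since $\ell=O(N^{1/4})$, it also shows that rounding the parameters to a grid of mesh $N^{-3}$ changes $x_\pi$, $x_{\pi_0}$ and $cx^\circ$ by $O(N^{-2})$.

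The grid has $N^{O(1)}$ values of $(a,b,c)$ and $e^{O(k\log N)}$ values of $\pi$. By (F1) and a union bound, with conditional probability at least $1-N^{-2}$, all parameters satisfy
$$|t_\pi-t_{\pi_0}|\le Ck\sqrt{\tfrac{\log N}N}+o(1)=o(1),$$
$$|t_{\pi_0}-ct^\circ|\le C\sqrt{\tfrac{\log N}N}\,\|Z^\top(x_{\pi_0}-cx^\circ)\|+o(1).$$
By (17) and (19), the last norm is at most
$$\|z_{\pi_0}-cQ\mathbf 1\|+|t_{\pi_0}-ct^\circ|+2c|t^\circ|+C.$$
Its second term can be absorbed into the left side. Substituting into (18) and (19), and taking a union bound over $i$, proves the lemma. ∎

**Proof of (11).** Take any candidate with $\kappa\in\mathcal I$. Let $a$ and $h$ be as in B.2, and put $z=a\mathbf 1-\phi$ and $\pi=(a,\kappa\nu,h)$. By (6), $z=z_{(a,\kappa\nu,h+q)}$. Since $\bar z=O(1)$ and $\bar\phi=\phi_\kappa+o(1)$, we have $|a|\le\log N$.

Every $v\in V$ satisfies $\|\Pi v\|^2\ge(1-\rho)\|v\|^2$, and $\rho$ is bounded away from $1$. Lemma B.2 and (16) therefore give
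$$\|z-cQ\mathbf 1\|=o(S),\qquad \|z_{\pi_0}-cQ\mathbf 1\|=o(S),\qquad a-c\rho=\phi_\kappa+o(1).$$
We have $\sqrt{\gamma\log N}\le C(1+\omega)$ and $c\ge\varepsilon\kappa$. So (10) and (13) show that both $c\sqrt{\gamma\log N}$ and $S\sqrt{\log N/N}$ are $O(D)$. Also $\gamma=o(D)$ in both regimes. The right side in Lemma B.3 is thus $o(D)$.

We do not yet know that $h$ is sparse, so we first apply the lemma to $\pi_0$. The vector $\psi=a\mathbf 1-z_{\pi_0}$ satisfies
$$\|\psi-\phi_\kappa\mathbf 1-cg\|_\infty=o(D).$$
By (8) and (16), $\|\phi-\psi\|\le o(D)\sqrt{|U|}+o(1)$. If $U$ is nonempty, at least half of its indices therefore have $|\phi_i-\psi_i|=o(D)$. For these indices, (8) gives $cg_i\ge(1-o(1))D$.

If $\gamma\log N\to0$, this is impossible because $\omega\to0$, so $U$ is empty. Otherwise $d\ge\sqrt N$ eventually, and (10) gives $g_i\ge0.9\,\omega$ for these indices. By (14), $|U|\le2N^{1/5}\le k$ for large $N$.

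Lemma B.3 now applies to $\pi$ itself. Together with $\|z-z_\pi\|\le\|q\|=o(1)$, it proves (11). This completes the proof of Theorem 3.3. ∎
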